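# The Fluctuations of the Learning Transfer Matrix: Mean, Covariance and Limit Law without the Haar Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon, Dickens and DeWeese derived formulas for the mean and covariance of the learning transfer matrix of kernel regression by treating the kernel's eigenfunctions as random. We determine these statistics for the true eigenfunctions and prove that the fluctuations are Gaussian. The result is non-asymptotic and requires no symmetry of the data. Its error is $n^{-1/2}$ times a power of a regularity constant. We show that this constant is $n^{o(1)}$ for standard kernels on the sphere and hypercube at all subexponential sample sizes, and for polynomial kernels on log-concave data. The covariance differs from the earlier formula at leading order and depends on products of eigenfunctions. The mean has a correction that can be as large as the standard deviation.

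## 1. Introduction

Kernel ridge regression is a basic nonparametric method, and it describes trained neural networks of infinite width (Jacot et al., 2018). Simon, Dickens and DeWeese (2021), hereafter SDD, study it through the *learning transfer matrix* $T$, which maps the eigencoefficients of the target to those of the prediction. For kernel eigenvalues $\lambda_i$, ridge $\delta$ and $n$ samples, their Theorem 4.1 reads

$$
\mathbb E[T_{ij}]=\delta_{ij}\mathcal L_i,\qquad 
\operatorname{Cov}[T_{ij},T_{kl}]=\frac{\mathcal L_i(1-\mathcal L_j)\mathcal L_k(1-\mathcal L_l)}{q}\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\delta_{ij}\delta_{kl}), \tag{1}
$$

where

$$
\mathcal L_i=\frac{\lambda_i}{\lambda_i+C},\qquad \sum_i\mathcal L_i+\frac\delta C=n,\qquad q=n-\sum_i\mathcal L_i^2 .
$$

The covariance is what takes this theorem beyond earlier work on mean squared error (MSE). It leaves four matters open:

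- (a) The derivation is heuristic and has no error bound.
- (b) It replaces the sampled eigenfunctions by a Haar-random matrix.
- (c) Two moments do not determine a distribution.
- (d) The covariance cannot be exact. At $\delta=0$, SDD's conservation law fixes $\operatorname{Tr}T=n$, whereas (1) gives this trace a negative variance once $q>1/2$.

### 1.1. Summary of Paper

We address (a–d) with one theorem. We first impose the equation for $C$ separately at each input, which defines an equivalent kernel $H$ for any data distribution. Theorem 3.1 then gives the mean of $T$ to order $1/n$, its covariance to order $n^{-3/2}$, and a central limit theorem at rate $n^{-1/2}$. The covariance is governed by the pointwise square of $H$, and the correction to the mean by its pointwise cube.

We then specialize to the sphere and the hypercube. In high dimension the term $-\delta_{ij}\delta_{kl}$ in (1) disappears, and a fourth cumulant of the eigenfunctions enters. The covariance is therefore not determined by the eigenvalues, even where the MSE of each eigenmode is.

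### 1.2. Related Work

Spectral formulas for MSE go back to Sollich (2001) and Bordelon et al. (2020). The input-dependent fixed point of Section 2.3 is due to Malzahn and Opper (2002), who obtained it by the replica method.

The closest rigorous results on kernel regression are those of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Both approximate the risk by a deterministic quantity, assuming that quadratic forms in the features concentrate. Cheng (2026) and Stark and Dörnemann (2026) treat the risk of more general spectral filters. Such results bound fluctuations without identifying them. On the sphere, the relative error of Misiakiewicz and Saeed is at least $d^{-1/2}$, which exceeds the scale $n^{-1/2}$ studied here when $n\gg d$.

Limit laws are known when the features have independent coordinates (Bai et al., 2007; Pan and Zhou, 2008) or are Gaussian (Bellec and Zhang, 2023). Pan and Zhou already find a fourth-cumulant term. Tuo and Zou (2024) study linear functionals of kernel regression in the classical fixed-dimensional regime. To our knowledge, no covariance formula or limit law had been proved for a general class of dependent eigenfunctions when a number of modes comparable to $n$ is being learned.

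Several of our tools are borrowed. Hypercontractivity and the self-induced ridge are used as in Mei et al. (2022). The operator $S(1-S)^{-1}$ and our error notation have counterparts for random band matrices (Erdős et al., 2013). A third-moment shift of the mean is known for Wigner matrices (Knowles and Yin, 2013). The overall argument combines leave-one-out identities with Stein's method.

## 2. Theoretical Setup

### 2.1. Setting and Review of Kernel Regression

Let $(\mathcal X,\mu)$ be a probability space. Let $K(x,y)=\psi(x)\cdot\psi(y)$ be a bounded kernel, where $\psi$ is a measurable map into a separable Hilbert space. The training set $\mathcal D$ consists of $n\ge2$ independent draws from $\mu$, which is the continuous limit of SDD's setting. For $\delta>0$, the prediction for a target $f$ is

$$\hat f(x)=K(x,\mathcal D)\,(K(\mathcal D,\mathcal D)+\delta I)^{-1}f(\mathcal D).$$

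Label noise is included by giving $x$ an extra coordinate on which $K$ does not depend. Integrals, $\langle\cdot,\cdot\rangle$ and $\operatorname{Cov}_\mu$ refer to $\mu$.

### 2.2. The Learning Transfer Matrix

We study the symmetric bilinear form

$$Z(f,g)=f(\mathcal D)^\top(K(\mathcal D,\mathcal D)+\delta I)^{-1}g(\mathcal D).$$

If $\phi_i$ are the orthonormal eigenfunctions of $K$, then $T_{ij}=Z(\lambda_i\phi_i,\phi_j)$. The predicted coefficients are $\hat v_i=Z(\lambda_i\phi_i,f)$, and the predicted values are $\hat f(x)=Z(K(x,\cdot),f)$.

### 2.3. Local Conservation of Learnability

Given a positive function $c$, put

$$
\bar Q=\Big(I+\int\frac{\psi\psi^\top}{c}\Big)^{-1},\qquad \zeta=\frac{\bar Q^{1/2}\psi}{\sqrt c},\qquad L=\int\zeta\zeta^\top=I-\bar Q,\qquad H(x,y)=\zeta(x)\cdot\zeta(y).
$$

We fix a function $c$ satisfying

$$H(x,x)+\frac{\delta}{c(x)}=n\qquad\text{for all }x. \tag{2}$$

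Equation (2) says that $c=(\delta+\psi^\top\bar Q\psi)/n$. The right side is bounded and increasing in $c$, so iteration from $c=\delta/n$ converges to a solution. We identify kernels with their integral operators. Then $\|H\|=\|L\|<1$.

The *mean residual* of $f$, and the first approximation to $Z$, are

$$s_f=(1-H)(f/\sqrt c),\qquad \bar Z(f,g)=\langle s_f,\,g/\sqrt c\rangle .$$

Let $e(x,y)=H(x,y)/\sqrt n$, and define

$$
S(x,y)=e(x,y)^2,\qquad \Theta(x,y)=e(x,y)^3,\qquad \gamma=\sup_x\int S(x,y)\,d\mu(y).
$$

We have $\gamma=\sup_x\zeta^\top L\zeta/n<1$, and $S$ has norm at most $\gamma$ on every $L^p(\mu)$. We may therefore set

$$R=(1-S)^{-1},\qquad \Gamma=SR=R-1 .$$

### 2.4. The Regularity Constant

For a list $D$ of points, let

$$\kappa_D=\Big\|\Big(\bar Q+\frac1n\sum_{x\in D}\zeta(x)\zeta(x)^\top\Big)^{-1}\Big\|,$$

and let $\chi_D$ be the least $\chi$ with $\operatorname{diag}(nc(x))_{x\in D}\preceq\chi\,(K(D,D)+\delta I)$. Let $\beta_p=\sup_{|u|\le1}\|\zeta\cdot u\|_p$. Taking $D$ to be $n-1$ independent samples, define

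$$B_p=2+\beta_p+\frac1{1-\gamma}+\|\kappa_D\|_p+\sup_x\|\chi_{D\cup x}\|_p .$$

The term $\beta_p$ bounds moments of *linear* forms in the features. The other terms measure conditioning, and Propositions 3.2 and 4.1 bound them.

## 3. General Theoretical Results

The proof of the main theorem is in Appendix A. It has four steps.

1. We express the residual and the posterior variance at each point through the fluctuations of $Z$ itself.
2. We use the stability of (2) to show that these fluctuations have order $n^{-1/2}$.
3. We derive an approximate integration-by-parts formula by removing one sample.
4. We evaluate its coefficients by applying the same formula at a random test point.

Define

$$
\Sigma(s,t;s',t')=\operatorname{Cov}_\mu\big(R(st),R(s't')\big)+\langle ss',\Gamma(tt')\rangle+\langle st',\Gamma(ts')\rangle . \tag{3}
$$

**Theorem 3.1** (Law of the fluctuations). *For each $k\ge1$ there is a constant $A$, depending only on $k$, with the following property. Let $f_j,g_j$, for $j\le k$, have mean residuals $s_j,t_j$ of $L^A(\mu)$ norm at most one. Put*

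$$U_j=\sqrt n\,\big(Z(f_j,g_j)-\bar Z(f_j,g_j)\big),\qquad \varepsilon=B_A^A/\sqrt n .$$

*(a)* $\big|\mathbb E[U_j]+\langle s_j,\Theta t_j\rangle\big|\le\varepsilon$.

*(b)* $\big|\operatorname{Cov}[U_i,U_j]-\Sigma(s_i,t_i;s_j,t_j)\big|\le\varepsilon$.

*(c) For a unit vector $w\in\mathbb R^k$, let $m_w$ and $\sigma_w^2$ be the mean and variance that these formulas assign to $w\cdot U$. If $\sigma_w>0$, the Wasserstein-1 distance between $w\cdot U$ and $\mathcal N(m_w,\sigma_w^2)$ is at most $\varepsilon(1+\sigma_w^{-2})$.*

The normalization of $s_j,t_j$ can always be arranged by bilinearity when their $L^A$ norms are finite. Targets need not belong to the kernel's Hilbert space. The exponent $1/2$ in (c) is optimal, since for $K=0$ the variable $Z$ can be a sum of independent signs.

When few modes are learned, $S$ is negligible and (3) becomes $\operatorname{Cov}_\mu(st,s't')$, the classical sandwich covariance (White, 1980). The operators $R$ and $\Gamma$ describe how an error at one input acts as noise at other inputs.

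**Proposition 3.2** (Arbitrary data). *Suppose $K(x,x)\le1$ on $\mathcal X$.*

*(a) $B_p\le\beta_p+A_p(1+1/\delta)\log n$, where $A_p$ depends only on $p$.*

*(b) If $\mu$ is log-concave on $\mathbb R^d$ and $K$ is a polynomial of degree at most $\ell$ in each argument, then $B_p\le A_{p,\ell}(1+1/\delta)\log n$, for every $d$ and $n$.*

### 3.1. Statistics of the Learning Transfer Matrix

Call $K=\sum_i\lambda_i\phi_i\otimes\phi_i$ *homogeneous* if the sum of $\phi_i(x)^2$ over each eigenspace with positive eigenvalue is constant in $x$. Then $c\equiv C$ solves (2), $H=\sum_i\mathcal L_i\phi_i\otimes\phi_i$, and $1-\gamma=q/n$. The mean residuals of $\lambda_i\phi_i$ and $\phi_j$ are $\sqrt C\mathcal L_i\phi_i$ and $(1-\mathcal L_j)\phi_j/\sqrt C$. Substitution in Theorem 3.1 gives our replacement for (1).

**Corollary 3.3.** *For a homogeneous kernel,*

$$
\mathbb E[T_{ij}]=\delta_{ij}\mathcal L_i-\frac{\mathcal L_i(1-\mathcal L_j)}{\sqrt n}\big(\langle\phi_i,\Theta\phi_j\rangle+\mathrm{err}\big), \tag{4}
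$$

$$
\operatorname{Cov}[T_{ij},T_{kl}]=\frac{\mathcal L_i(1-\mathcal L_j)\mathcal L_k(1-\mathcal L_l)}{n}\big(\Sigma(\phi_i,\phi_j;\phi_k,\phi_l)+\mathrm{err}\big). \tag{5}
$$

*Each error is at most $\varepsilon$ times the product of the $L^A$ norms of the eigenfunctions involved.*

The errors carry the same prefactors as the main terms. The formulas therefore remain informative for modes that are almost fully learned or almost unlearned.

### 3.2. The Covariance of $\hat f$

For a homogeneous kernel, let $r=(1-H)f$, including any label noise. The same substitution gives

$$
\operatorname{Cov}[\hat v_i,\hat v_k]=\frac{\mathcal L_i\mathcal L_k}{n}\Big(\operatorname{Cov}_\mu\big(R(\phi_ir),R(\phi_kr)\big)+\langle\phi_i\phi_k,\Gamma (r^2)\rangle+\langle\phi_ir,\Gamma(\phi_kr)\rangle+\mathrm{err}\Big),
$$

with $|\mathrm{err}|\le\varepsilon\|\phi_i\|_A\|\phi_k\|_A\|r\|_A^2$. SDD's Equation 16 is diagonal and depends on $r$ only through $\|r\|_2$. The true covariance also depends on where $r$ is large.

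Measurements of MSE cannot detect this difference. Lemma A.5(a,b) with $w=1$ recovers the familiar value $\|r\|_2^2/(1-\gamma)$ for the test error.

## 4. Case Studies

Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$ or on $\{\pm d^{-1/2}\}^d$. Let

$$K(x,y)=\sum_{j\ge0}\omega_j(x\cdot y)^j,\qquad \omega_j\ge0,\qquad\sum_j\omega_j=1,$$

where $\omega_j$ may depend on $d$. These kernels are homogeneous. Put $\vartheta=(\log n/d)^{1/4}$, and let $\tau$ be the sum of those $\omega_j$ for which $\vartheta^j\le1/(8n)$.

**Proposition 4.1.** *Suppose that $n\to\infty$, $\log n=o(d)$, $\delta\ge n^{-O(1)}$ and $\delta+\tau\ge n^{-o(1)}$. Then $B_p=n^{o(1)}$ for each $p$. Theorem 3.1 thus holds with $\varepsilon=n^{-1/2+o(1)}$.*

The condition on $\delta+\tau$ holds in each of these cases:

- The ridge is fixed and the kernel is arbitrary.
- The kernel is fixed and not a polynomial, and $n\le d^{O(1)}$.
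- The tail sums $\sum_{j\ge J}\omega_j$ are bounded below by a fixed negative power of $J$.

The last case includes the Laplace kernel and ReLU neural tangent kernels. Their square-root cusp at $x\cdot y=1$ (Bietti and Bach, 2021) gives tail sums of order $J^{-1/2}$.

### 4.1. Modes of Bounded Degree

**Corollary 4.2.** *Under the hypotheses of Proposition 4.1, for eigenfunctions of bounded degree,*

$$
\operatorname{Cov}[T_{ij},T_{kl}]=\mathcal L_i(1-\mathcal L_j)\mathcal L_k(1-\mathcal L_l)\left(\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{q}+\frac{\mathcal K_{ijkl}+o(1)}{n}\right),
$$

*where $\mathcal K_{ijkl}=\int\phi_i\phi_j\phi_k\phi_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}$.*

For example, a zonal harmonic of degree two has $\int\phi_i^4\to15$. The bracket for $\operatorname{Var}[T_{ii}]$ is then $2/q+(12+o(1))/n$, whereas (1) gives $1/q$. When $q\approx n$, these differ by a factor of fourteen.

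### 4.2. The Hypercube

Index the parity functions by subsets of $\{1,\dots,d\}$, so that $\phi_i\phi_j=\phi_{i\triangle j}$. They diagonalize $S$ and $\Theta$, with eigenvalues

$$\gamma_i=\frac1n\sum_a\mathcal L_a\mathcal L_{a\triangle i},\qquad \theta_i=n^{-3/2}\sum_{a,b}\mathcal L_a\mathcal L_b\mathcal L_{a\triangle b\triangle i}.$$

For modes of any degree, the form $\Sigma$ in (5) vanishes unless $i\triangle j\triangle k\triangle l=\emptyset$. In that case it equals

$$
\frac{\mathbf 1[i\ne j]}{(1-\gamma_{i\triangle j})^2}+\frac{\gamma_{i\triangle k}}{1-\gamma_{i\triangle k}}+\frac{\gamma_{i\triangle l}}{1-\gamma_{i\triangle l}} .
$$

For four distinct modes with empty symmetric difference this is at least one, while (1) predicts zero.

The correction to the mean can also matter. Take a fixed non-polynomial kernel with $\omega_2>0$, a fixed ridge, and $n\asymp d^2$. Modes of degree two then have learnability bounded below. There are $d(d-1)(d-2)$ ordered pairs $a,b$ of such modes for which $a\triangle b$ also has degree two, so $\theta_\emptyset$ is bounded below. The normalized variance $2\gamma/(1-\gamma)$ is bounded above. Thus (1) misplaces the mean of $T_{\emptyset\emptyset}$ by a nonvanishing fraction of its standard deviation.

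### 4.3. Ridgeless Regression

If $\tau\ge n^{-o(1)}$, the Gaussian limits also hold in distribution at $\delta=0$, with all deterministic quantities evaluated at $\delta=n^{-4}$ (Appendix B.4). We make no claim about moments at $\delta=0$.

## 5. Conclusions

We have proved formulas for the mean and covariance of the learning transfer matrix, together with a limit law, without randomizing the eigenfunctions. The additional information they require is contained in two operators, the pointwise square and cube of the equivalent kernel.

The bounds are useful when $B_A$ is at most a small power of $n$, and we have not optimized $A$. They say nothing at a double-descent peak, where $\gamma$ is too close to one. Nor do they cover near-interpolation in fixed low dimension, such as SDD's unit circle, where $\beta_p$ is large.

## A. Proofs: The Main Theorem

In this appendix $D$ consists of $n-1$ samples, $y$ is one more, and $D^+=D\cup y$ is the training set. A superscript $+$ marks a quantity computed from $D^+$. Unmarked quantities are computed from $D$, with the same $n$ and $c$. We add $\max_j(\|s_j\|_p+\|t_j\|_p)$ to $B_p$, which only increases the final constant $A$.

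We write $X\prec a$, or $X=O(a)$, if for each $p\ge2$ there is an $A=A(p,k)$ with $\|X\|_p\le B_A^Aa$. Such bounds can be multiplied, by Hölder's inequality, and integrated, by Minkowski's inequality. The proof has a fixed number of steps, so one constant $A$ serves for its conclusion.

Points $x,y$ are drawn from $\mu$, independently of each other and of $D$, unless we call them fixed. Bounds at a fixed point are uniform in that point.

A *source* is a deterministic function $s$ with $s(x)\prec1$. Products of sources are sources, and so are their images under $S$ and $R$. For $|u|\le1$, the function $\zeta\cdot u$ is a source. Since $|\zeta|^2\le n$ and $|\int\zeta s|\le\|s\|_2$, both $e_x=e(x,\cdot)$, for fixed $x$, and $Hs$ are sources.

### A.1. Exact Identities

The unique function with mean residual $s$ is

$$f_s=\sqrt c\,s+\psi\cdot\bar Q^{-1/2}\!\int\zeta s .$$

Let $\Psi$ have columns $\psi(x_a)$ for $x_a\in D$, and put

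$$Q=I-\Psi(K(D,D)+\delta I)^{-1}\Psi^\top=(I+\Psi\Psi^\top/\delta)^{-1},\qquad G=\bar Q^{-1/2}Q\bar Q^{-1/2}.$$

Define

$$
U(s,t)=\sqrt n\,(Z-\bar Z)(f_s,f_t),\qquad h_s=\frac{f_s-\hat f_s}{\sqrt c},\qquad \xi_s=s-h_s,
$$

$$
m=\frac{\delta+\psi^\top Q\psi}{nc},\qquad \nu(x)=U(e_x,e_x),\qquad \hat e(x,y)=\frac{\zeta(x)^\top G\zeta(y)}{\sqrt n}.
$$

**Lemma A.1.** *The following identities hold:*

$$U(\zeta\cdot u,\zeta\cdot v)=\sqrt n\,u^\top(I-G)v,\qquad h_{\zeta\cdot v}=\zeta\cdot Gv,\qquad m=1-\nu/\sqrt n, \tag{6}$$

$$\xi_t(x)=U(e_x,t),\qquad \int w\,\xi_t=\frac{U(Hw,t)}{\sqrt n},\qquad \hat e(\cdot,y)=h_{e_y}=e_y-\xi_{e_y}, \tag{7}$$

$$U^+(s,t)-U(s,t)=\frac{h_s(y)h_t(y)}{\sqrt n\,m(y)}. \tag{8}$$

*For any symmetric function $F^+$ of $D^+$ for which the expectations exist,*

$$\mathbb E[U^+(s,t)F^+]=\sqrt n\;\mathbb E\Big[\Big(\frac{s(y)h_t(y)}{m(y)}-\int s\,h_t^+\Big)F^+\Big]. \tag{9}$$

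*Proof.* Write $\hat f_t=\psi\cdot\hat\theta$, where $\hat\theta=\Psi(K(D,D)+\delta I)^{-1}f_t(D)$. Put $b_t=\int\zeta f_t/\sqrt c-\bar Q^{-1/2}\hat\theta$. Since $f_{\zeta\cdot u}=\psi\cdot\bar Q^{-1/2}u$, the definitions give

$$h_t=t+\zeta\cdot b_t,\qquad U(\zeta\cdot u,t)=-\sqrt n\,u\cdot b_t .$$

For $t=\zeta\cdot v$ we have $\hat\theta=(I-Q)\bar Q^{-1/2}v$, so $b_t=(G-I)v$. By (2), $m=1+\zeta^\top(G-I)\zeta/n$. This proves (6) and (7).

Block inversion gives

$$Z^+(f,g)-Z(f,g)=\frac{(f-\hat f)(y)\,(g-\hat g)(y)}{nc(y)m(y)},$$

which is (8).

Finally, let $\alpha=(K(D^+,D^+)+\delta I)^{-1}f_t(D^+)$. The formula for $f_s$ gives

$$(Z^+-\bar Z)(f_s,f_t)=\sum_{x_a\in D^+}\sqrt{c(x_a)}\,s(x_a)\alpha_a-\int s\,h_t^+ .$$

By block inversion, the summand belonging to $y$ is $s(y)h_t(y)/(nm(y))$. Exchangeability yields (9). ∎

### A.2. Preliminary Bounds

For a source $s$, let $M_s$ be the operator $u\mapsto s\,(\zeta\cdot u)$ into $L^2(\mu)$. Then

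$$\|M_s\|\le\beta_4\|s\|_4\prec1,\qquad \|M_s\|_{\rm HS}\le\sqrt n\,\|s\|_2 .$$

Also $\|S\|_{\rm HS}\le\beta_4^2$ and $\|\Theta\|_{\rm HS}\le\beta_6^3$. Hence $\|\Gamma\|_{\rm HS}\prec1$.

**Lemma A.2.** *Let $s,t$ be sources.*

*(a) $\|G\|\prec1$ and $h_s(y)\prec1$. For fixed $x$, $1/m(x)\prec1$.*

*(b) Let $Y$ be a function determined by $D$ with $Y(x)\prec1$. Then $\int e(x,y)Y(x)\,d\mu(x)$ and $\int\hat e(x,y)Y(x)\,d\mu(x)$ are $\prec n^{-1/2}$.*

*(c) $\langle se_y,\Gamma(te_y)\rangle$ and $\langle se_y,\Theta(te_y)\rangle$ are $\prec n^{-1/2}$.*

*(d) If $X$ is a symmetric function of the sample and $X^+-X\prec a$, then $X-\mathbb EX\prec\sqrt n\,a$.*

*Proof.* (a) We have $G^{-1}=\bar Q+\sum_a(c(x_a)/\delta)\,\zeta(x_a)\zeta(x_a)^\top$ and $c/\delta\ge1/n$. Thus $\|G\|\le\kappa_D$. Block inversion gives $1/m(x)\le\chi_{D\cup x}$.

Put $N=\operatorname{diag}(nc(x_a))$, $z=s(D)/\sqrt n$ and $J=N^{1/2}(K(D,D)+\delta I)^{-1}N^{1/2}$. Then $|z|\prec1$ and $\|J\|=\chi_D\le\chi_{D\cup x}$. From the formula for $f_s$,

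$$b_s=G\int\zeta s-\bar Q^{-1/2}\theta,\qquad\text{where }\theta=\Psi N^{-1/2}Jz .$$

The definition of $\kappa_D$ gives

$$|\bar Q^{-1/2}\theta|^2\le\kappa_D\big(|\theta|^2+|N^{-1/2}\Psi^\top\theta|^2\big).$$

Here $|\theta|^2\le z^\top Jz$ and $N^{-1/2}\Psi^\top\theta=z-\delta N^{-1}Jz$, with $\delta N^{-1}\preceq I$. Hence $|b_s|\prec1$. Conditioning on $D$ and using $\beta_p$ gives $\zeta(y)\cdot b_s\prec1$.

(b) The integrals equal $n^{-1/2}\zeta(y)\cdot v$ and $n^{-1/2}\zeta(y)\cdot Gv$, where $v=\int\zeta Y$. Both $v$ and $Gv$ are independent of $y$ and have norm $\prec1$.

(c) The first expression is $n^{-1}\zeta(y)^\top M_s^*\Gamma M_t\,\zeta(y)$. The trace norm of $M_s^*\Gamma M_t$ is at most $\|M_s\|_{\rm HS}\|\Gamma\|_{\rm HS}\|M_t\|\prec\sqrt n$. Expand this operator in singular vectors, and use $\|(\zeta\cdot u)(\zeta\cdot v)\|_p\le\beta_{2p}^2$ for unit $u,v$. The same argument applies to $\Theta$.

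(d) Reveal the samples one at a time. The $j$th martingale difference of $X^+$ is unchanged if we subtract the value of $X$ computed without sample $j$. It is therefore $\prec a$. Burkholder's inequality, $\|\sum_j d_j\|_p\le A_p(\sum_j\|d_j\|_p^2)^{1/2}$, gives the claim for $X^+$. The hypothesis transfers it to $X$. ∎

By (7), (8) and part (a),

$$U^+(s,t)-U(s,t)\prec n^{-1/2},\qquad \int s\,h_t^+-\int s\,h_t\prec n^{-1}. \tag{10}$$

### A.3. The Size of the Fluctuations

**Lemma A.3.** *For sources $s,t$, we have $U(s,t)\prec1$.*

*Proof.* By (10) and Lemma A.2(d), $U-\mathbb EU\prec1$. It remains to bound the mean.

Let $\bar m(x)=\mathbb E\,m(x)$ for fixed $x$. Then $m-\bar m\prec n^{-1/2}$ by (6). Moreover $\bar m\le1+\mathbb E\|G\|\prec1$ and $1/\bar m\le\mathbb E[1/m]\prec1$. Taking $F^+=1$ in (9) and using (10),

$$n^{-1/2}\,\mathbb E\,U(s,t)=\mathbb E\int s\,h_t\Big(\frac1m-1\Big)+O(n^{-1}). \tag{11}$$

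For a positive function or constant $a$, put $P_a=(\bar Q+\int\zeta\zeta^\top/a)^{-1}$. Apply (11) to $s=\zeta\cdot u$ and $t=\zeta\cdot v$ with unit $u,v$. Replacing $1/m$ by $1/\bar m$ costs $O(n^{-1/2})$. By (6), the result is

$$\|I-P_{\bar m}^{-1}\,\mathbb EG\|\prec n^{-1/2}.$$

Since $\|P_{\bar m}\|\le\max(1,\sup\bar m)\prec1$, there is a number $\eta\prec n^{-1/2}$ such that

$$\big|\bar m(x)-1-\zeta(x)^\top(P_{\bar m}-I)\zeta(x)/n\big|\le\eta\qquad\text{for all }x .$$

Let $a_-=\inf\bar m$ and $a_+=\sup\bar m$, so that $P_{a_-}\preceq P_{\bar m}\preceq P_{a_+}$. For constant $a$,

$$P_a-I=(a-1)\,L\,\big(L+a(I-L)\big)^{-1}.$$

If $a_+>1$, then $P_{a_+}-I\preceq(a_+-1)L$. Hence $(a_+-1)(1-\gamma)\le\eta$.

If $a_-<1$, we use the inequality $l/(l+a(1-l))\le1-a+al$, valid for $l\in[0,1]$ and $0<a\le1$. Together with $|\zeta|^2\le n$, it gives

$$1-a_-\le(1-a_-)(1-a_-+a_-\gamma)+\eta .$$

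Hence $a_-(1-a_-)(1-\gamma)\le\eta$.

As $1/a_-\prec1$, these bounds show that $\bar m-1\prec n^{-1/2}$. Thus $1/m-1\prec n^{-1/2}$, and (11) gives $\mathbb EU(s,t)\prec1$. ∎

In particular, for fixed $x$,

$$\xi_t(x)\prec1,\qquad\nu(x)\prec1,\qquad 1/m(x)=1+\nu(x)/\sqrt n+O(n^{-1}). \tag{12}$$

### A.4. Integration by Parts

Call a function $F$ of at most $\max(k,2)$ variables *admissible* if $|F(0)|$, $|\nabla F(0)|$ and the Lipschitz constant of $\nabla F$ are at most 2.

**Lemma A.4.** *Let $s,t,s_j,t_j$ be any sources, and evaluate an admissible $F$ at $(U(s_j,t_j))_j$. Then*

$$
\mathbb E[U(s,t)F]=\mathbb E\Big[F\int s\,h_t\,\nu\Big]+\sum_j\mathbb E\big[\partial_jF\;\operatorname{Cov}_\mu(sh_t,\;h_{s_j}h_{t_j})\big]+O(n^{-1/2}). \tag{13}
$$

*Proof.* By (8), (12) and Taylor's theorem,

$$F^+=F+n^{-1/2}\sum_j\partial_jF\;h_{s_j}(y)h_{t_j}(y)+O(n^{-1}).$$

By (10) and (12), the other factor on the right of (9) is

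$$\Big(s(y)h_t(y)-\int sh_t\Big)+n^{-1/2}s(y)h_t(y)\nu(y)+O(n^{-1}).$$

Multiply these expansions and average over $y$. The leading term vanishes, and the terms of order $n^{-1/2}$ give the right side of (13). The left side of (9) is $\mathbb E[U(s,t)F]+O(n^{-1/2})$. ∎

### A.5. Moments of the Residual

**Lemma A.5.** *Let $w,t_1,t_2,t_3$ be sources, and write $\xi_j=\xi_{t_j}$. Up to errors $O(n^{-1/2})$,*

$$
\text{(a) }\int w\xi_1=0,\qquad\text{(b) }\int w\xi_1\xi_2=\langle w,\Gamma(t_1t_2)\rangle,
$$

$$
\text{(c) }\int w\xi_1\xi_2\xi_3=0,\qquad\text{(d) }\int w\xi_1\nu=\langle w,\Theta t_1\rangle .
$$

*Proof.* Part (a) follows from (7) and Lemma A.3.

*Concentration in (b) and (c).* By (7) and (8),

$$\xi_t^+(x)-\xi_t(x)=\frac{\hat e(x,y)h_t(y)}{\sqrt n\,m(y)}\prec n^{-1/2}.$$

Expand the change in each integral when $y$ is added. Terms containing two or more increments are $\prec n^{-1}$. Terms containing exactly one are $\prec n^{-1}$ by Lemma A.2(b). By Lemma A.2(d), each integral is within $O(n^{-1/2})$ of its mean.

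*A formula for the means.* Fix $x$. Apply (13) with $(s,t)=(e_x,t_1)$ and with $F$ evaluated at variables $U(e_x,u_j)$, where the sources $u_j$ may depend on $x$. Multiply by $w(x)$ and integrate over $x$. Lemma A.2(b) shows that $\int e_xh_{t_1}\nu$ and $\int e_xh_{t_1}$ are $\prec n^{-1/2}$ for random $x$. Therefore

$$
\mathbb E\int w\,\xi_1F=\sum_j\mathbb E\iint w(x)\,\partial_jF(x)\,e(x,y)\hat e(x,y)\,h_{t_1}(y)h_{u_j}(y)\,d\mu(x)\,d\mu(y)+O(n^{-1/2}). \tag{14}
$$

*The mean in (b).* Take $F=\xi_2(x)$. For fixed $y$, part (a) with weight $we_y$ evaluates the $x$-integral in (14):

$$\int we_y(e_y-\xi_{e_y})=(Sw)(y)+O(n^{-1/2}).$$

Expanding $h_{t_1}h_{t_2}$ and using (a) again gives

$$\mathbb E\int(w-Sw)\,\xi_1\xi_2=\langle Sw,t_1t_2\rangle+O(n^{-1/2}).$$

Replacing $w$ by $Rw$ proves (b).

*The mean in (c).* Take $F=\xi_2(x)\xi_3(x)$. For fixed $y$, parts (a) and (b) give

$$\int we_y(e_y-\xi_{e_y})\,\xi_3=-\langle we_y,\Gamma(t_3e_y)\rangle+O(n^{-1/2}).$$

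For random $y$ this is $\prec n^{-1/2}$, by Lemma A.2(c). The other term of (14) is the same with the indices 2 and 3 exchanged. This proves (c).

*Concentration in (d).* We have $\nu^+(x)-\nu(x)=\hat e(x,y)^2/(\sqrt n\,m(y))$. The only term in the change of $\int w\xi_1\nu$ not covered by the earlier argument is

$$\frac1{\sqrt n\,m(y)}\int w\xi_1(e_y-\xi_{e_y})^2 .$$

By (a)–(c) at fixed $y$, the integral is $-2\langle we_y,\Gamma(t_1e_y)\rangle+O(n^{-1/2})$. By Lemma A.2(c) the whole term is $\prec n^{-1}$, so Lemma A.2(d) applies.

*The mean in (d).* Take $F=\nu(x)$, so that $u_1=e_x$. For fixed $x$, parts (a)–(c) evaluate the $y$-integral in (14):

$$\int e_x(t_1-\xi_1)(e_x-\xi_{e_x})^2=(\Theta t_1)(x)+3\langle e_xt_1,\Gamma(e_x^2)\rangle+O(n^{-1/2}).$$

The middle term is negligible after integration against $w$, because

$$
\Big|\int w(x)\langle e_xt_1,\Gamma(e_x^2)\rangle\,d\mu(x)\Big|=\frac{|\operatorname{Tr}(M_wM_{t_1}^*\Gamma S)|}{\sqrt n}\le\frac{\|M_w\|\,\|M_{t_1}\|\,\|\Gamma\|_{\rm HS}\|S\|_{\rm HS}}{\sqrt n}\prec n^{-1/2}.
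$$

This proves (d). ∎

### A.6. Proof of Theorem 3.1

Substitute $h_t=t-\xi_t$, and likewise for the other sources, in (13). Lemma A.5 gives

$$
\begin{aligned}
\mathbb E\big[(U(s,t)+\langle s,\Theta t\rangle)F\big]={}&\mathbb E\Big[F\int st\,\nu\Big]+\sum_j\mathbb E[\partial_jF]\,\operatorname{Cov}_\mu\big(st,R(s_jt_j)\big)\\
&+\sum_j\mathbb E[\partial_jF]\,\big(\langle ss_j,\Gamma(tt_j)\rangle+\langle st_j,\Gamma(ts_j)\rangle\big)+O(n^{-1/2}).
\end{aligned}\tag{15}
$$

To evaluate the first term on the right, apply (15) with $s=t=e_x$, multiply by a source $w(x)$, and integrate over $x$. The $\Theta$ term and the second line are negligible by Lemma A.2(c). Since $\int w(x)e_x^2\,d\mu(x)=Sw$, we obtain

$$\mathbb E\Big[F\int(w-Sw)\,\nu\Big]=\sum_j\mathbb E[\partial_jF]\,\operatorname{Cov}_\mu\big(Sw,R(s_jt_j)\big)+O(n^{-1/2}).$$

Choose $w=R(st)$ and insert the result in (15). As $st+\Gamma(st)=R(st)$,

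$$\mathbb E\big[(U(s,t)+\langle s,\Theta t\rangle)F\big]=\sum_j\Sigma(s,t;s_j,t_j)\,\mathbb E[\partial_jF]+O(n^{-1/2}). \tag{16}$$

Taking $F=1$ gives the mean. Taking $F$ to be a coordinate then gives the covariance.

For (c) we use Stein's bound (Chen et al., 2011, Lemma 2.4). It states that the Wasserstein distance from $X$ to $\mathcal N(0,1)$ is at most the supremum of $|\mathbb E[X\varphi(X)-\varphi'(X)]|$ over functions with $|\varphi|\le2$, $|\varphi'|\le1$ and $\varphi'$ 2-Lipschitz. For such $\varphi$, put $F(u)=\varphi((w\cdot u-m_w)/\sigma_w)$. Then $F/(1+\sigma_w^{-2})$ is admissible. Sum (16) over $(s,t)=(s_i,t_i)$ with weights $w_i$. For $X=(w\cdot U-m_w)/\sigma_w$, this gives

$$\sigma_w\,\big|\mathbb E[X\varphi(X)-\varphi'(X)]\big|\prec(1+\sigma_w^{-2})\,n^{-1/2},$$

which is the required bound after rescaling by $\sigma_w$.

Finally, (10) transfers all three statements from $D$ to the training set $D^+$. ∎

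## B. Proofs: Regularity and Case Studies

### B.1. Bounding $\kappa_D$

**Lemma B.1.** *If $K(x,x)\le1$ and $nc\ge\rho$ for some $\rho\in(0,1]$, then $\|\kappa_D\|_p\le A_p\rho^{-1}\log n$.*

*Proof.* We use Theorem 7.7.1 of Tropp (2015). For independent centered symmetric matrices with $\|X_a\|\le b$ and $\sum_a\mathbb EX_a^2\preceq V$, and for $t\ge\|V\|^{1/2}+b/3$, it gives

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_aX_a\Big)>t\Big)\le4\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

The bound extends to our Hilbert space by finite-dimensional compression.

Let $\Omega=\int\psi\psi^\top/c$ and $\hat\Omega=\sum_{x\in D}\psi(x)\psi(x)^\top/(nc(x))$. Then $\kappa_D$ is the least $\kappa$ with $I+\Omega\preceq\kappa(I+\hat\Omega)$. In particular $\kappa_D\le1+n/\rho$ always.

Put $1/b=35(p+1)\log n+25$ and $\lambda=1/(b\rho)$. Let $z_a=(\lambda+\Omega)^{-1/2}\psi(x_a)/\sqrt{nc(x_a)}$, so that $|z_a|^2\le b$ and $n\,\mathbb Ez_az_a^\top\preceq I$. For $X_a=\mathbb Ez_az_a^\top-z_az_a^\top$, the variance has norm at most $b$ and trace at most $nb^2$. We may thus choose $V$ with $\|V\|=b$ and $\operatorname{Tr}V\le2nb$.

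Take $t=1/4$. With probability at least $1-8n^{-p}$,

$$\lambda+\hat\Omega\succeq(1-1/n-1/4)(\lambda+\Omega)\succeq(\lambda+\Omega)/4 .$$

On this event $\kappa_D\le4\lambda$. Combining the two bounds on $\kappa_D$ proves the lemma. ∎

### B.2. Proof of Proposition 3.2

By (2), $\delta\le nc\le1+\delta$. Hence $\chi\le1+1/\delta$ and $1-\gamma\ge\inf\delta/(nc)\ge\delta/(1+\delta)$. Lemma B.1 with $\rho=\min(\delta,1)$ completes (a).

For (b), polynomials $P$ of degree at most $\ell$ satisfy $\|P\|_p\le A_{p,\ell}\|P\|_2$ under every log-concave measure, in every dimension (Carbery and Wright, 2001). Each $\zeta\cdot u$ has the form $P/\sqrt c$ and has $L^2$ norm at most $|u|$. Thus $\beta_p\le A_{p,\ell}(1+1/\delta)^{1/2}$. ∎

### B.3. Proofs of Proposition 4.1 and Corollary 4.2

*Bounding $\beta_p$.* On both domains, polynomials of degree at most $\ell$ satisfy $\|P\|_p\le(p-1)^{\ell/2}\|P\|_2$ for $p\ge2$ (Bonami, 1970; Beckner, 1992). Let $\ell$ be the least integer with $\binom d\ell\ge n^p$. Since $\binom d\ell\ge(d/\ell)^\ell$ and $\log n=o(d)$, we have $\ell=o(\log n)$.

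Split $\zeta\cdot u$, with $|u|\le1$, by degree. The part of degree below $\ell$ has $L^p$ norm $n^{o(1)}$. On the hypercube so does the part of degree above $d-\ell$, as we see by multiplying it by the full parity.

Each remaining degree has multiplicity at least $n^p$, so its modes have $\mathcal L_i\le n^{1-p}$. The remaining part $g$ therefore satisfies $\|g\|_2^2\le n^{1-p}$ and $\|g\|_\infty\le\sqrt n$, which give $\|g\|_p\le1$. Hence $\beta_p=n^{o(1)}$.

*Bounding $\chi$.* For fixed $x$, on either domain,

$$\pi_n:=\mathbb P(|x\cdot y|>\vartheta)\le2e^{-d\vartheta^2/2}=2n^{-\sqrt{d/\log n}/2}.$$

This is eventually smaller than any power of $1/n$.

Let $K'$ be the part of the power series of $K$ whose coefficients define $\tau$. Then $K-K'$ is positive semidefinite and $K'(x,x)=\tau$. Also $|K'(x,y)|\le\tau/(8n)$ whenever $|x\cdot y|\le\vartheta$. By diagonal dominance, the kernel matrix of $D\cup x$ is $\succeq(\tau/2)I$ with probability at least $1-n^2\pi_n$. On this event $\chi_{D\cup x}\le(1+\delta)/(\delta+\tau/2)=n^{o(1)}$. Otherwise $\chi_{D\cup x}\le1+1/\delta\le n^{O(1)}$. Thus $\|\chi_{D\cup x}\|_p\le n^{o(1)}$.

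*Bounding $\gamma$ and $\kappa_D$.* The kernels $K$ and $K'$ have a common eigenbasis. The eigenvalues of $K'$ sum to $\tau$, and for large $n$ each is at most $\tau/(8n)+\tau\pi_n\le\tau/(4n)$. At most $2n$ modes have $\lambda_i>C$, so $\sum_{\lambda_i\le C}\lambda_i\ge\tau/2$. For modes with $\lambda_i\le C$ we have $\mathcal L_i(1-\mathcal L_i)\ge\lambda_i/(4C)$. Therefore

$$nC\ge qC=\delta+C\sum_i\mathcal L_i(1-\mathcal L_i)\ge\delta+\tau/8 .$$

It follows that $1-\gamma=q/n\ge(\delta+\tau/8)/(1+\delta)\ge n^{-o(1)}$. Lemma B.1 gives $\|\kappa_D\|_p\le n^{o(1)}$. This proves Proposition 4.1. ∎

For Corollary 4.2, note that $S$ acts on degree $\ell$ by the scalar $\int e(x,y)^2P_\ell(x\cdot y)\,d\mu(y)$. Here $P_\ell$ is the Gegenbauer or Krawtchouk polynomial with $P_\ell(1)=1$. For fixed $\ell\ge1$, we have $|P_\ell|\le1$ and $P_\ell(t)-t^\ell\to0$ uniformly over the possible inner products $t$. Since $e^2\le n$, the scalar has absolute value at most $\vartheta+o(1)+n\pi_n=o(1)$.

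On constants, $S$ acts by $\gamma$. The products $\phi_i\phi_j$ have bounded degree and bounded $L^2$ norm. Hence

$$\Sigma(\phi_i,\phi_j;\phi_k,\phi_l)=\int\phi_i\phi_j\phi_k\phi_l-\delta_{ij}\delta_{kl}+\frac\gamma{1-\gamma}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+o(1).$$

Substituting in (5) and using $q=n(1-\gamma)$ proves the corollary. ∎

### B.4. Removing the Ridge

Let $\tau\ge n^{-o(1)}$ and $\delta=n^{-4}$. Appendix B.3 gives $C\ge n^{-1-o(1)}$. It also gives $K(\mathcal D,\mathcal D)\succeq(\tau/2)I$ with probability tending to one. On that event,

$$\big\|K(\mathcal D,\mathcal D)^{-1}-(K(\mathcal D,\mathcal D)+\delta I)^{-1}\big\|\le n^{-4+o(1)}.$$

Moreover $\mathbb E|f(\mathcal D)|^2=n\|f\|_2^2\le nC(1+1/C)^2\|s_f\|_2^2\le n^{2+o(1)}\|s_f\|_2^2$. Setting the ridge to zero in $Z$ therefore changes each $U_j$ by at most $n^{-3/2+o(1)}$ in probability, which leaves its limit law unchanged. ∎
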